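\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{setting}{Setting}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}[1]{{\mathbbm{1}}_{{#1}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cov}{\mathsf{Coverage}}
\newcommand{\Over}{\mathsf{Over}}
\newcommand{\Under}{\mathsf{Under}}
\allowdisplaybreaks

\title{Online conformal prediction with coverage at every time point:\\ the sharp constant is $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

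\begin{document}
\maketitle

\begin{abstract}
We ask how accurate the long-run coverage of an online conformal method can be if, on I.I.D.\ data, its coverage given the past must stay at or above the nominal level at every time point.
The answer is $e\sqrt{2\alpha(1-\alpha)\log\log T/T}$, where $e=2.718\ldots$.
Every larger constant is achievable, with a long-run guarantee that holds for arbitrary sequences, and no method achieves a smaller one.
For methods that treat past data symmetrically, including split conformal prediction and the usual quantile confidence sequences, the best constant is $3$.
Both results are special cases of an exact tradeoff between long-run overcoverage and instantaneous undercoverage, in which suitably tuned decaying step sizes have the intermediate constant $2\sqrt2$.
\end{abstract}

\section{Introduction}

An online prediction method receives data points $(X_t,Y_t)\in\cX\times\cY$ one at a time, and must announce a set $\cC_t(X_t)$ before it sees $Y_t$.
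There are two ways to compare its sets with a target coverage level $1-\alpha\in(0,1)$.
The \emph{long-run coverage} is the fraction of labels covered so far, and is defined for any sequence.
The \emph{instantaneous coverage} is the probability that $\cC_t$ covers a fresh data point, given the past, and is defined when the data are independent and identically distributed (I.I.D.).

\citet{abb} showed that one simple method, a threshold update with decaying step sizes, controls both.
Its long-run coverage is within $\mathcal{O}(T^{-1/2+\eps})$ of $1-\alpha$ on every sequence, and its instantaneous coverage converges to $1-\alpha$ on I.I.D.\ data.
Convergence, however, allows the instantaneous coverage to fall short of $1-\alpha$ again and again, whereas the usual promise of a prediction set is coverage of \emph{at least} $1-\alpha$.

We show that both guarantees can be strengthened at once, so that neither kind of coverage falls short, and we find the exact limit of this improvement.
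Let
\[r_t=\sqrt{\frac{2\alpha(1-\alpha)L_t}{t}},\qquad L_t=\log\log\max\{t,16\}.\]
For any $\eps>0$ and $\delta\in(0,1)$, the method of Section~\ref{subsec:method} has the first two properties below.
\begin{enumerate}
\item \textbf{Worst-case guarantee (Theorem~\ref{thm:both}):} For a constant $C$, every sequence, and every $T$,
\begin{equation}\label{eqn:worst}
1-\alpha\ \leq\ \frac1T\sum_{t=1}^T\one{Y_t\in\cC_t(X_t)}\ \leq\ 1-\alpha+(1+\eps)\,e\,r_T+\frac{C}{T}.
\end{equation}
\item \textbf{Best-case guarantee (Theorem~\ref{thm:both}):} For I.I.D.\ data with continuous scores, the instantaneous coverage converges to $1-\alpha$ at rate $r_t$. With probability at least $1-\delta$, it is never below $1-\alpha$.
\item \textbf{Lower bound (Theorem~\ref{thm:lower}):} Suppose any method satisfies the upper inequality in~\eqref{eqn:worst} with a constant smaller than $e$ in place of $(1+\eps)e$. Then, for some I.I.D.\ distribution with continuous scores, its instantaneous coverage is below $1-\alpha$ infinitely often, almost surely.
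\end{enumerate}

\subsection{Method and setup}\label{subsec:method}

Given real-valued score functions $s_t$, write $S_t=s_t(X_t,Y_t)$. We consider sets of the form
\[\cC_t(x)=\{y\in\cY:s_t(x,y)\leq q_t\}.\]
A \emph{method} is any rule that chooses $q_t\in[-\infty,\infty]$ as a measurable function of $\{(X_j,Y_j)\}_{j<t}$ and an independent random seed.
Throughout, we abbreviate
\[p=1-\alpha,\qquad \sigma^2=\alpha(1-\alpha),\qquad \phi_t=tr_t=\sqrt{2\sigma^2tL_t},\qquad D_T=\sum_{t=1}^T\left(\one{S_t\leq q_t}-p\right).\]
Note that $\sum_{t\leq T}r_t=(2+o(1))\phi_T$. We work in two settings.

\begin{setting}[Adversarial setting]\label{setting:adv}
The data points and the score functions are unrestricted.
\end{setting}
\begin{setting}[I.I.D.\ setting]\label{setting:iid}
The data points are I.I.D.\ draws from a distribution $P$, the score function $s_t\equiv s$ is pretrained, and $\Cov(q)=\bP_P(s(X,Y)\leq q)$ is continuous in $q$.
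\end{setting}
\noindent In Setting~\ref{setting:iid}, the instantaneous coverage at time $t$ is $\Cov(q_t)$.

Our method is split conformal prediction with a safety margin, where the margin shrinks when past sets have covered unusually often.
Define a continuous nonincreasing function $m:\R\to[0,1]$ by
\begin{equation}\label{eqn:m}
m(x)=1\textnormal{ for }x\leq2,\qquad m\big((2-z)e^z\big)=(1-z)e^z\textnormal{ for }z\in[0,1],\qquad m(x)=0\textnormal{ for }x\geq e.
\end{equation}
Fix $\eps\geq0$ and $\kappa\in\R$ (the main case is $\kappa=0$), and let $\psi_t=(1+\eps)\phi_t$.
The \emph{feedback rule} takes $\tilde q_t$ to be the $k_t$-th smallest of $S_1,\dots,S_{t-1}$, where
\begin{equation}\label{eqn:rule}
k_t=\big\lceil pt-\kappa\phi_t+\psi_t\,m(\chi_t)\big\rceil,\qquad
\chi_t=\frac{\tilde D_{t-1}+2\kappa\phi_t}{\psi_t},\qquad
\tilde D_t=\sum_{j=1}^t\left(\one{S_j\leq\tilde q_j}-p\right).
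\end{equation}
By convention, $\tilde q_t=-\infty$ if $k_t\leq0$ and $\tilde q_t=+\infty$ if $k_t\geq t$.

To handle arbitrary sequences, the \emph{safeguarded rule} runs~\eqref{eqn:rule} in the background with $\kappa=0$ and, for a fixed integer $n_0\geq1$, outputs
\begin{equation}\label{eqn:safe}
q_t=\begin{cases}+\infty,&\textnormal{if $t\leq n_0$ or $D_{t-1}<p$},\\
-\infty,&\textnormal{if $D_{t-1}>e\psi_t+n_0$},\\
\tilde q_t,&\textnormal{otherwise}.\end{cases}
\end{equation}
The first two cases cannot occur together. We call them \emph{overrides}.

\subsection{Related work}

Long-run coverage for arbitrary sequences goes back to \citet{gibbs}, and our starting point is the pair of guarantees of \citet{abb}.
The closest later results are those of \citet{gui} and \citet{liang}, who find the polynomial rates at which the two kinds of coverage error can vanish together.
They measure instantaneous error by an expected absolute or squared deviation, so their results do not address whether it can be kept of one sign, and they do not identify constants.
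\citet{liu} requires long-run coverage of at least $1-\alpha$ at all times, as in the lower inequality of~\eqref{eqn:worst}, and finds the cost in expected set size.

A separate literature makes training-conditional validity \citep{vovk} uniform over time, using quantile confidence sequences \citep{darling,howard} and their conformal counterparts \citep{scharfstein,hultberg}.
The need for an iterated logarithm in such problems dates to \citet{farrell}.
\citet[Proposition 1]{howard} and \citet[Proposition 4.12]{hultberg} show that a \emph{deterministic} margin added to the empirical quantile level cannot be asymptotically smaller than $r_t$.
Our lower bound covers all methods. Our upper bound shows that, for long-run coverage, no deterministic margin is optimal.

Several of our ingredients are borrowed.
Feeding the cumulative error back into the threshold is the error integrator of \citet{pid}; \citet{liang} and \citet{liu} apply such feedback to the empirical quantile level, as we do.
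The overrides in~\eqref{eqn:safe} are a version of the truncation of \citet{gui}.
What is new in the method is the function $m$.
We analyze it using the theorem of \citet{strassen} and a quasipotential in the sense of \citet{fw}.
The lower bound adapts the classical combination of a change of measure with the Borel--Cantelli lemma, by letting the change of measure react to the method.

\subsection{Our contribution}

In Setting~\ref{setting:iid}, define the long-run overcoverage and the instantaneous undercoverage of a method as
\[\Over=\limsup_{T\to\infty}\frac{\frac1T\sum_{t=1}^T\one{Y_t\in\cC_t(X_t)}-(1-\alpha)}{r_T},\qquad
\Under=\limsup_{t\to\infty}\frac{(1-\alpha)-\Cov(q_t)}{r_t}.\]
We say that a method \emph{attains} $(a,\kappa)\in\R^2$ under $P$ if $\Over\leq a$ and $\Under\leq\kappa$ almost surely.
An oracle that knows the population quantile attains $(1,0)$.
We determine exactly which pairs can be attained without that knowledge, first by arbitrary methods and then by methods that ignore the order of the past data.
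We also compute the pair for step sizes proportional to $1/t$.

\begin{center}
\begin{tabular}{llc}
\toprule
Class of methods & Result & Best value of $a+2\kappa$\\
\midrule
All methods & Theorems~\ref{thm:lower} and~\ref{thm:upper} & $e\approx2.72$\\
Step sizes $c/t$, with $c$ tuned to the score density & Proposition~\ref{prop:step} & $2\sqrt2\approx2.83$\\
Symmetric methods & Theorem~\ref{thm:sym} & $3$\\
\bottomrule
\end{tabular}
\end{center}

\section{Main results for arbitrary methods}

\subsection{A lower bound}

Hard distributions can be found near any $P$ as in Setting~\ref{setting:iid}.
Choose $q^*$ with $\bP_P(s(X,Y)\leq q^*)=p$, and define
\[P_\theta=\theta\,P(\,\cdot\mid s\leq q^*)+(1-\theta)\,P(\,\cdot\mid s>q^*),\qquad\theta\in(0,1),\]
so that $P_p=P$. For example, if the score is uniform under $P$, then under $P_\theta$ it has a density with two positive values.

\begin{theorem}\label{thm:lower}
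Let $a+2\kappa<e$. There is a $\rho\in(0,\alpha)$, depending only on $\alpha,a,\kappa$, with the following property.

For every method and Lebesgue-almost every $\theta\in(p,p+\rho)$, I.I.D.\ data from $P_\theta$ satisfy
\[\Over>a\quad\textnormal{or}\quad\Under>\kappa\]
almost surely.
\end{theorem}

The method may know $P$, so that only the scalar $\theta$ is unknown.
Some exceptional values of $\theta$ must be allowed, since a constant threshold is the oracle for one of them.
Taking $\kappa=0$ gives the claim from the introduction.

\begin{corollary}\label{cor:lower}
Suppose that, on every data sequence, the long-run coverage of a method is at most $1-\alpha+(a+o(1))r_T$, where $a<e$.
Then there are values of $\theta$ arbitrarily close to $p$ such that, under $P_\theta$,
\[\Cov(q_t)<1-\alpha\textnormal{ for infinitely many $t$, almost surely.}\]
\end{corollary}

In particular, once instantaneous coverage must reach the nominal level, the long-run rate $T^{-1/2+\eps}$ of \citet{abb} cannot be improved to $T^{-1/2}$.

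\subsection{A matching method}

The feedback rule attains every pair that Theorem~\ref{thm:lower} leaves open.

\begin{theorem}\label{thm:upper}
Let $\kappa\in\R$. Then the feedback rule~\eqref{eqn:rule} with $\eps=0$ attains $(e-2\kappa,\kappa)$ under every $P$ in Setting~\ref{setting:iid}.
\end{theorem}

With a little slack, the overrides add a guarantee for arbitrary sequences without disturbing the I.I.D.\ behavior.

\begin{theorem}\label{thm:both}
Fix $\eps>0$ and $\delta\in(0,1)$. There is an $n_0$, depending only on $\alpha,\eps,\delta$, for which the safeguarded rule~\eqref{eqn:safe} has the following properties.

In Setting~\ref{setting:adv}, the bounds~\eqref{eqn:worst} hold for all $T\geq1$, with $C=n_0+1$.

In Setting~\ref{setting:iid},
\[\bP\big(\Cov(q_t)\geq1-\alpha\textnormal{ for all }t\geq1\big)\geq1-\delta,\]
and almost surely $0\leq\Cov(q_t)-(1-\alpha)\leq2(1+\eps)r_t$ for all sufficiently large $t$.
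\end{theorem}

Here is an informal account of the constant.
A margin of $r_t$ at each step accumulates to $2r_T$ in the long-run coverage, and chance adds up to $r_T$ more. This suggests the constant $3$.
But the sample path has a limited budget for large fluctuations, namely the unit of energy in Strassen's theorem.
It can spend this budget on covering too often, which the method sees, or on making the empirical quantile too small, which the method does not see.
If a fraction $\Lambda$ has visibly been spent on the first, then a margin of $\sqrt{1-\Lambda}\,r_t$ is necessary and sufficient to protect against the second.
The largest possible overcoverage is then
\[\sup\left\{\int_0^1\left(v(x)+\sqrt{\frac{1-\int_0^xv^2}{x}}\right)dx\ :\ \int_0^1v^2\leq1\right\},\]
and the value of this problem is $e$. The proofs below use its maximizer for the lower bound and a potential function for the upper bound.

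\section{Results for restricted methods}

\subsection{Symmetric methods}

Call a method \emph{symmetric} if, for each value of its seed, $q_t$ is unchanged when the $t-1$ past data points are permuted.
This includes every method that outputs an order statistic of prespecified rank, and so it includes split conformal prediction and its time-uniform versions with deterministic margins.

\begin{theorem}\label{thm:sym}
Let $a+2\kappa<3$ and $\rho\in(0,\alpha)$. Then no symmetric method attains $(a,\kappa)$ under $P_\theta$ for all $\theta\in(p,p+\rho)$.

Conversely, the past score of rank $\lceil pt+(1-\kappa)\phi_t\rceil$ attains $(3-2\kappa,\kappa)$ under every $P$ in Setting~\ref{setting:iid}.
\end{theorem}

Thus an optimal method must use the order of the observations even when they are known to be I.I.D., although that order carries no information about $P$.

\subsection{Decaying step sizes}

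The update studied by \citet{abb},
\begin{equation}\label{eqn:tracker}
q_{t+1}=q_t+\eta_t\big(\one{Y_t\notin\cC_t(X_t)}-\alpha\big),
\end{equation}
does use the order. With the right step sizes, it recovers more than half of the gap between $3$ and $e$.

\begin{proposition}\label{prop:step}
In Setting~\ref{setting:iid}, suppose that the scores and $q_1$ lie in $[0,B]$, and that $\Cov$ has derivative $f>0$ at $q^*$.
Let $\eta_t=c/t$, where $\beta=cf>1/2$.

Then the update~\eqref{eqn:tracker} satisfies
\[\Over=\frac{1}{\sqrt{2\beta-1}},\qquad\Under=\frac{\beta}{\sqrt{2\beta-1}}\]
almost surely.
\end{proposition}

The second formula is the classical law of the iterated logarithm for stochastic approximation \citep{gk}.
The sum $\Over+2\,\Under$ is below $3$ for every $\beta\in(1,5/2)$, so rough knowledge of $f$ is enough to improve on all symmetric methods.
The minimum is $2\sqrt2$. It occurs at $\beta=3/2$, rather than at the value $\beta=1$ that is best for estimating $q^*$.

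\section{Proofs}

This section proves Theorems~\ref{thm:lower}--\ref{thm:sym}. Lemma~\ref{lem:order} below and Proposition~\ref{prop:step} are proved in the Appendix. We use three classical facts.
\begin{itemize}
\item \textbf{Strassen's theorem} \citep{strassen}. Let $W_t$ be a random walk with bounded I.I.D.\ steps of mean zero and variance $\sigma^2$. Almost surely, the functions $x\mapsto W_{\lfloor Tx\rfloor}/\phi_T$ on $[0,1]$ form a relatively compact sequence in the uniform norm, whose limit points are exactly the absolutely continuous $w$ with $w(0)=0$ and $\int_0^1\dot w^2\leq1$. This includes the law of the iterated logarithm (LIL).
\item \textbf{The martingale LIL.} For uniformly bounded martingale differences $d_t$, almost surely
\begin{equation}\label{eqn:mlil}
\limsup_{T\to\infty}\frac{\big(\sum_{t\leq T}d_t\big)^2}{2TL_T}\leq\limsup_{T\to\infty}\frac1T\sum_{t\leq T}\bE[d_t^2\mid\textnormal{past}].
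\end{equation}
This follows from \citet{stout} when the sum of the conditional variances diverges almost surely. The general case follows by adding independent random signs of arbitrarily small size to the $d_t$.
\item \textbf{L\'evy's Borel--Cantelli lemma.} If $(\mathcal G_k)$ is a filtration and $A_k\in\mathcal G_{k+1}$, then almost surely, $A_k$ occurs infinitely often if and only if $\sum_k\bP(A_k\mid\mathcal G_k)=\infty$.
\end{itemize}

\subsection{Proofs of the lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:sym}}

Both lower bounds reduce to a statement about lower confidence bounds for the bias of a coin. It is proved in Section~\ref{subsec:coin}.

\begin{lemma}\label{lem:coin}
Let $\xi_1,\xi_2,\dots$ be I.I.D.\ $\mathsf{Bernoulli}(\theta)$, and let $N_t=\xi_1+\dots+\xi_t$.
Let $\ell_t\in[0,1]$ be a function of $\xi_1,\dots,\xi_{t-1}$ and an independent seed, where neither the function nor the law of the seed depends on $\theta$.
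Let $\cE$ be the event that $\ell_t\leq\theta$ for all sufficiently large $t$, and let
\[\Gamma=\limsup_{T\to\infty}\frac{\sum_{t\leq T}(\xi_t-\ell_t)}{\sqrt{2\theta(1-\theta)TL_T}}.\]
\begin{enumerate}
\item[(a)] For almost every $\theta\in(0,1)$, we have $\Gamma\geq e$ almost surely on $\cE$.
\item[(b)] Suppose that $\ell_t$ is a function of $N_{t-1}$ and the seed, and that $\cE$ has probability one for every $\theta$ in an open interval $I\subseteq(0,1)$. Then for almost every $\theta\in I$, we have $\Gamma\geq3$ almost surely.
\end{enumerate}
\end{lemma}

We generate data from $P_\theta$ as follows.
Enlarge the method's seed with two independent I.I.D.\ lists, drawn from $P(\cdot\mid s\leq q^*)$ and $P(\cdot\mid s>q^*)$.
At time $t$, take the next unused entry of the first list if $\xi_t=1$, and of the second list otherwise.
Then $q_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ and the enlarged seed. For a symmetric method, it is a function of $N_{t-1}$ and that seed.

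Let $\Gamma_0=e$ for Theorem~\ref{thm:lower} and $\Gamma_0=3$ for Theorem~\ref{thm:sym}.
Choose $\kappa'>\kappa$ with $a+2\kappa'<\Gamma_0$, and put $p_t=p-\kappa'r_t$.
Let $G$ be the distribution function of the score under $P(\cdot\mid s\leq q^*)$, and write $G_t=G(q_t)$.
Define $\ell_t$ as $p_t/G_t$ clipped to $[0,1]$, with $\ell_t=1$ if $G_t=0$.

Fix $\theta\in(p,p+\rho)$, and work on the event $\Under\leq\kappa$.
If $G_t<1$, then $q_t<q^*$, and so $\Cov(q_t)=\theta G_t$. If $G_t=1$, then $\theta G_t=\theta>p$.
In both cases, $\theta G_t\geq p_t>0$ for all large $t$. Hence $\cE$ holds.
Moreover, setting $\gamma=p/(p+\rho)<p/\theta$, for all large $t$ we have $G_t\geq\gamma$ and
\begin{equation}\label{eqn:reduce}
\theta G_t-p_t=G_t(\theta-\ell_t)\geq\gamma(\theta-\ell_t).
\end{equation}

Given the past data and the method's own seed, $\xi_t\one{S_t>q_t}$ is Bernoulli with mean $\theta(1-G_t)\leq\rho+o(1)$.
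Since $\one{S_t\leq q_t}\geq\xi_t-\xi_t\one{S_t>q_t}$, we obtain
\begin{align*}
D_T&\geq\sum_{t\leq T}(\xi_t-\theta)+\sum_{t\leq T}(\theta G_t-p)-\left(\frac{\sqrt\rho}{\sigma}+o(1)\right)\phi_T\textnormal{ \ by~\eqref{eqn:mlil}}\\
&\geq\gamma\sum_{t\leq T}(\xi_t-\ell_t)+(1-\gamma)\sum_{t\leq T}(\xi_t-\theta)-\left(2\kappa'+\frac{\sqrt\rho}{\sigma}+o(1)\right)\phi_T\textnormal{ \ by~\eqref{eqn:reduce}}.
\end{align*}
If $\Gamma\geq\Gamma_0$, the LIL therefore gives
\[\Over\geq\big(\gamma\Gamma_0-(1-\gamma)\big)\frac{\sqrt{\theta(1-\theta)}}{\sigma}-2\kappa'-\frac{\sqrt\rho}{\sigma}.\]
As $\rho\to0$, the right-hand side tends to $\Gamma_0-2\kappa'>a$, uniformly over $\theta\in(p,p+\rho)$.
Choose $\rho$ small enough that it exceeds $a$.
Theorem~\ref{thm:lower} now follows from Lemma~\ref{lem:coin}(a).
The lower bound in Theorem~\ref{thm:sym} follows from Lemma~\ref{lem:coin}(b) with $I=(p,p+\rho)$, since decreasing $\rho$ only strengthens that claim.

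\subsection{Proof of Lemma~\ref{lem:coin}}\label{subsec:coin}

Draw $\theta\sim\mathsf{Uniform}[0,1]$, and let $\bP$ denote the joint law.
By Fubini's theorem, we may fix the seed and prove the conclusions $\bP$-almost surely.
It is enough to do so on the event that $\theta$ lies in the interior $J^\circ$ of a fixed compact interval $J\subset(0,1)$.
In part (b) we take $J\subset I$, so that (for almost every seed) $\cE$ holds almost surely on this event.

Let $\cF_t$ be generated by $\xi_1,\dots,\xi_t$, and put $\mu_t=(N_t+1)/(t+2)$ and $d_t=\xi_t-\mu_{t-1}$.
Under $\bP$, the count $N_t$ is uniform on $\{0,\dots,t\}$, and
\begin{equation}\label{eqn:laplace}
\bP(\xi_t=1\mid\cF_{t-1})=\mu_{t-1},\qquad\mu_t-\mu_{t-1}=\frac{d_t}{t+2},\qquad\mu_t\to\theta\textnormal{ almost surely}.
\end{equation}
Fix a Lipschitz function $g$ with compact support in $(0,1)$ such that $0\leq g(\mu)\leq\sqrt{\mu(1-\mu)}$, with equality on the right for $\mu\in J$.

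Fix $\lambda\in(0,1)$ and an integer $R\geq2$. For each $k$, define
\[n=\big\lceil\exp(k^{1/\sqrt\lambda})\big\rceil,\qquad T=Rn,\qquad M=R^2n,\qquad h=\sqrt{2L_T/T},\qquad u=h\sqrt{\theta(1-\theta)}.\]
We suppress the dependence on $k$, and call $(n,M]$ the $k$-th block.
We consider only large $k$, for which the blocks are disjoint, and all asymptotics are as $k\to\infty$.
The denominator in the definition of $\Gamma$ is $uT$. By the LIL, almost surely,
\begin{equation}\label{eqn:ends}
|\theta-\mu_M|\leq\big(R^{-1/2}+o(1)\big)u,\qquad\textnormal{and on $\cE$,}\quad\sum_{t\leq n}(\xi_t-\ell_t)\geq-\big(R^{-1/2}+o(1)\big)uT.
\end{equation}

\paragraph{Step 1: steering the coin.}
A \emph{control} assigns to each block a sequence of $\cF_{t-1}$-measurable variables $\zeta_t$, $n<t\leq M$, such that
\begin{equation}\label{eqn:energy}
\max_t|\zeta_t|=\mathcal{O}(1),\qquad\sum_{n<t\leq M}\zeta_t^2\leq(1+o(1))T,
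\end{equation}
where both bounds are deterministic.
Set $b_t=\lambda h\,g(\mu_{t-1})\zeta_t$.
Let $\bQ$ be the law on $\cF_M$ that agrees with $\bP$ on $\cF_n$ and has $\bQ(\xi_t=1\mid\cF_{t-1})=\mu_{t-1}+b_t$ within the block.
These probabilities lie in $(0,1)$ for large $k$, because $g$ has compact support.

We claim that for all large $k$, every stopping time $\nu$ with values in $[n,T]$, and every $A\in\cF_M$,
\begin{equation}\label{eqn:transfer}
\bQ(A\mid\cF_\nu)\geq\lambda\quad\Longrightarrow\quad\bP(A\mid\cF_\nu)\geq1/k.
\end{equation}
Indeed, the Kullback--Leibler divergence of $\mathsf{Bernoulli}(\mu+b)$ from $\mathsf{Bernoulli}(\mu)$ is $(1+o(1))\,b^2/(2\mu(1-\mu))$ as $b\to0$, uniformly on the support of $g$.
By the chain rule and~\eqref{eqn:energy}, the divergence of $\bQ(\cdot\mid\cF_\nu)$ from $\bP(\cdot\mid\cF_\nu)$ on $\cF_M$ is at most $(\lambda^2+o(1))L_T$.
By the data processing inequality, it is at least $\bQ(A\mid\cF_\nu)\log(1/\bP(A\mid\cF_\nu))-\log2$. Therefore
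\[\log\frac1{\bP(A\mid\cF_\nu)}\leq(\lambda+o(1))L_T=(\sqrt\lambda+o(1))\log k,\]
which proves~\eqref{eqn:transfer}.

Now define the event that the coin follows the control after time $\nu$,
\[H_k=\left\{\max_{\nu<j\leq M}\bigg|\sum_{t=\nu+1}^j(d_t-b_t)\bigg|\leq T^{1/2}L_T^{1/4}\right\}.\]
Under $\bQ$, the terms $d_t-b_t$ are martingale differences with conditional variance at most $1/4$. Doob's inequality gives
\begin{equation}\label{eqn:doob}
\bQ(H_k\mid\cF_\nu)\geq1-\frac{R}{4\sqrt{L_T}},\qquad\textnormal{and hence}\quad\bP(H_k\mid\cF_\nu)\geq1/k\textnormal{ for large $k$}.
\end{equation}
Suppose that $\theta\in J^\circ$. Then $hg(\mu_{t-1})=(1+o(1))u$ uniformly over the block. Along those $k$ for which $H_k$ occurs, we thus have
\begin{equation}\label{eqn:follow}
\sum_{t=i+1}^jd_t=\lambda u\sum_{t=i+1}^j\zeta_t+o(uT),\qquad\mu_j-\mu_i=\lambda u\sum_{t=i+1}^j\frac{\zeta_t}{t}+o(u),
\end{equation}
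uniformly over $\nu\leq i\leq j\leq M$. The second identity follows from the first by~\eqref{eqn:laplace} and summation by parts.

\paragraph{Step 2: a small margin leads to an error.}
Let $v,\bar m$ be continuous nonnegative functions on $(0,1]$ satisfying
\begin{equation}\label{eqn:profile}
\int_0^xv^2+x\,\bar m(x)^2\leq1\quad\textnormal{for all }x\in(0,1].
\end{equation}
Call a time $t\in(n,T]$ \emph{tight} if
\[\mu_{t-1}\in J\quad\textnormal{and}\quad\mu_{t-1}-\ell_t<h\,g(\mu_{t-1})\big(\lambda\bar m(t/T)-3R^{-1/2}\big).\]
This event belongs to $\cF_{t-1}$. Let $\tau=\tau_k$ be the first tight time, with $\tau=\infty$ if there is none.
We steer upward until time $\tau$, and spend the remaining energy steering downward:
\begin{equation}\label{eqn:control}
\zeta_t=\begin{cases}v(t/T),&\textnormal{if $t<\tau$ and $t\leq T$},\\-\bar m(\tau/T)\,\tau/t,&\textnormal{if $t\geq\tau$},\\0,&\textnormal{otherwise}.\end{cases}
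\end{equation}
This satisfies~\eqref{eqn:energy}, by~\eqref{eqn:profile}, the uniform continuity of $v$ and $\bar m$ on $[1/R,1]$, and the bound $\sum_{t\geq\tau}\tau^2/t^2\leq\tau+1$.

Use this control with any stopping times $\nu<\tau$. We claim that
\begin{equation}\label{eqn:finite}
\textnormal{almost surely on $\cE\cap\{\theta\in J^\circ\}$, only finitely many of the events $H_k\cap\{\tau_k<\infty\}$ occur.}
\end{equation}
To see this, suppose that such an event occurs, and write $x=\tau/T$.
We have $\sum_{t=\tau}^M\tau/t^2\geq1-x/R$, and $x\bar m(x)\leq1$ by~\eqref{eqn:profile}. Hence
\begin{align*}
\theta&\leq\mu_M+\big(R^{-1/2}+o(1)\big)u\textnormal{ \ by~\eqref{eqn:ends}}\\
&\leq\mu_{\tau-1}-\lambda\bar m(x)u+\big(R^{-1}+R^{-1/2}+o(1)\big)u\textnormal{ \ by~\eqref{eqn:follow}}\\
&\leq\ell_\tau+\big(R^{-1}-2R^{-1/2}+o(1)\big)u\textnormal{ \ since $\tau$ is tight}.
\end{align*}
For large $k$ this gives $\ell_\tau>\theta$, which can happen only finitely often on $\cE$.

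\paragraph{Step 3: proof of part (a).}
The map $z\mapsto x=z^2e^{2-2z}$ is an increasing bijection of $(0,1]$, with $dx=2z(1-z)e^{2-2z}\,dz$. Define
\[v(x)=e^{2z-1},\qquad\bar m(x)=\frac{1-z}{z}\,e^{2z-1}.\]
Then
\[\int_0^xv^2=\int_0^z2y(1-y)e^{2y}\,dy=1-(1-z)^2e^{2z}=1-x\,\bar m(x)^2,\]
so~\eqref{eqn:profile} holds. Also,
\[\int_0^1(v+\bar m)\,dx=\int_0^12e(1-z)\,dz=e.\]

Use the control~\eqref{eqn:control} with $\nu=n$.
By~\eqref{eqn:doob} and L\'evy's lemma, $H_k$ occurs infinitely often.
On $\cE\cap\{\theta\in J^\circ\}$, all but finitely many of these blocks have no tight time, by~\eqref{eqn:finite}, and have $\mu_{t-1}\in J$ throughout.
In such a block, write $\xi_t-\ell_t=d_t+(\mu_{t-1}-\ell_t)$ for $n<t\leq T$. Bound the sum of the first terms by~\eqref{eqn:follow}, the second terms by the absence of tight times, and the sum over $t\leq n$ by~\eqref{eqn:ends}. This gives
\[\sum_{t\leq T}(\xi_t-\ell_t)\geq\left(\lambda\int_{1/R}^1(v+\bar m)\,dx-4R^{-1/2}-o(1)\right)uT.\]
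Letting $\lambda\to1$ and $R\to\infty$ along a sequence proves that $\Gamma\geq e$.

\paragraph{Step 4: proof of part (b).}
Now define tight times using $v=0$ and $\bar m(x)=x^{-1/2}$.
We first show that blocks with a tight time are rare.
Use the control~\eqref{eqn:control} with the stopping time $\nu=\min\{\tau-1,T\}$, so that $\{\tau_k<\infty\}\in\cF_\nu$.
By~\eqref{eqn:doob},~\eqref{eqn:finite} and L\'evy's lemma,
\[\sum_k\frac{\one{\tau_k<\infty}}{k}<\infty\]
almost surely on $\{\theta\in J^\circ\}$.
The same holds on $\{\theta\notin J\}$, where eventually $\mu_t\notin J$. So it holds almost surely, and bounded convergence gives
\begin{equation}\label{eqn:rare}
\sum_{k\leq K}\frac{\bP(\tau_k<\infty)}{k}=o(\log K).
\end{equation}

Next we show that tight times remain rare when the coin is steered upward.
Keep the definition of tight times, but redefine $\bQ$ and $H_k$ using the control $\zeta_t=\one{t\leq T}$ and $\nu=n$.
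For $n<t\leq T$ and $0\leq j\leq t$,
\[\bQ(N_t=j)=\bQ(N_{t-1}=j-1)\left[\tfrac{j}{t+1}+\lambda hg\big(\tfrac{j}{t+1}\big)\right]+\bQ(N_{t-1}=j)\left[1-\tfrac{j+1}{t+1}-\lambda hg\big(\tfrac{j+1}{t+1}\big)\right].\]
The two brackets are nonnegative and sum to at most $(t+C_gh)/(t+1)$, where $C_g$ is the Lipschitz constant of $g$.
Since $N_n$ is uniform, induction gives
\[\max_j\bQ(N_t=j)\leq\frac1{t+1}\prod_{i=n+1}^t\left(1+\frac{C_gh}{i}\right)\leq\frac{R^{C_gh}}{t+1}\leq\frac2{t+1}\qquad(n\leq t\leq T)\]
for large $k$. By the assumption in (b), whether $t$ is tight depends only on $N_{t-1}$. Therefore
\[\bQ(t\textnormal{ is tight})\leq2\,\bP(t\textnormal{ is tight})\leq2\,\bP(\tau_k<\infty).\]

Let $B_k$ be the event that more than $T/R$ times in the block are tight, and let $\pi_k=\bQ(B_k\mid\cF_n)$.
By Markov's inequality, $\bE[\pi_k]=\bQ(B_k)\leq2R\,\bP(\tau_k<\infty)$.
By~\eqref{eqn:rare} and Fatou's lemma, $\liminf_K(\log K)^{-1}\sum_{k\leq K}\pi_k/k=0$ almost surely.
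Consequently, the sum of $1/k$ over those $k$ with $\pi_k\leq(1-\lambda)/2$ diverges.
For all large such $k$, \eqref{eqn:doob} gives $\bQ(H_k\setminus B_k\mid\cF_n)\geq\lambda$.
By~\eqref{eqn:transfer} and L\'evy's lemma, $H_k\setminus B_k$ occurs infinitely often, almost surely.

Finally, work on $\cE\cap\{\theta\in J^\circ\}$ and consider these blocks.
At a tight time, the LIL still gives $\mu_{t-1}-\ell_t\geq\mu_{t-1}-\theta\geq-(\sqrt R+o(1))u$, while $\bar m(t/T)\leq\sqrt R$.
Relative to the calculation in Step 3, the at most $T/R$ tight times thus cost at most $(2R^{-1/2}+o(1))uT$. We conclude that
\[\sum_{t\leq T}(\xi_t-\ell_t)\geq\left(\lambda\int_{1/R}^1\big(1+x^{-1/2}\big)\,dx-6R^{-1/2}-o(1)\right)uT.\]
Letting $\lambda\to1$ and $R\to\infty$ proves that $\Gamma\geq3$.

\subsection{Proofs of Theorem~\ref{thm:upper} and the upper bound in Theorem~\ref{thm:sym}}

We first express both kinds of coverage in terms of a single random walk. In Setting~\ref{setting:iid}, the variables $U_t=\Cov(S_t)$ are I.I.D.\ uniform. Define
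\[W_T=\sum_{t\leq T}\big(\one{U_t\leq p}-p\big),\qquad Z_T=W_T-\sum_{t\leq T}\frac{W_{t-1}}{t}.\]

\begin{lemma}\label{lem:order}
In Setting~\ref{setting:iid}, let $q_t$ be the $k_t$-th smallest of $S_1,\dots,S_{t-1}$, where $k_t$ depends only on the past and $k_t-pt=\mathcal{O}(\phi_t)$. Then, almost surely,
\[\Cov(q_t)-p=\frac{k_t-pt-W_{t-1}}{t}+o(r_t),\qquad D_T=Z_T+\sum_{t\leq T}\frac{k_t-pt}{t}+o(\phi_T).\]
\end{lemma}

Next, define the potential
\[\Lambda(x)=1-m(x)^2+(x^2-e^2)\one{x>e}.\]
It vanishes on $(-\infty,2]$, and it is continuously differentiable with
\begin{equation}\label{eqn:hj}
\Lambda'(x)=\max\{2x-4m(x),0\}.
\end{equation}
This is immediate outside $[2,e]$. At $x=(2-z)e^z$ with $0<z<1$, we have $dx/dz=(1-z)e^z$ and $d\Lambda/dz=2z(1-z)e^{2z}$, so both sides of~\eqref{eqn:hj} equal $2ze^z$.

\begin{lemma}\label{lem:potential}
Run the feedback rule~\eqref{eqn:rule} in Setting~\ref{setting:iid}, with any $\eps\geq0$ and $\kappa\in\R$.
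Almost surely, the sequence $(\chi_T,W_{T-1}/\psi_T)$ is bounded, and each of its limit points $(\chi_*,w_*)$ satisfies
\[1\leq\chi_*\leq e,\qquad m(\chi_*)^2\geq w_*^2+1-(1+\eps)^{-2}.\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:order},
\begin{equation}\label{eqn:dynamics}
\tilde D_T+2\kappa\phi_T=W_T+\sum_{t\leq T}\frac{\psi_t\,m(\chi_t)-W_{t-1}}{t}+o(\phi_T).
\end{equation}
Let $y_T(x)=(\tilde D_{\lfloor Tx\rfloor}+2\kappa\phi_{\lfloor Tx\rfloor})/\psi_T$ for $x\in[0,1]$, with $\phi_0=0$.
By Strassen's theorem, any sequence of times $T\to\infty$ has a subsequence along which $W_{\lfloor Tx\rfloor}/\psi_T\to w(x)$ uniformly, where $\int_0^1\dot w^2\leq(1+\eps)^{-2}$.
The summands in~\eqref{eqn:dynamics} are $\mathcal{O}(\psi_T/\sqrt{tT})$, since $W_t=\mathcal{O}(\psi_t)$ and $\psi_t\leq\psi_T\sqrt{t/T}$.
By the Arzel\`a--Ascoli theorem, $y_T$ therefore converges uniformly to a continuous function $y$ along a further subsequence.
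Along it, $\chi_{\lceil Tx\rceil}\to\chi(x):=y(x)/\sqrt x$ for each $x>0$, and dominated convergence in~\eqref{eqn:dynamics} gives
\begin{equation}\label{eqn:ode}
y(x)=\int_0^x\left(v(z)+\frac{m(\chi(z))}{\sqrt z}\right)dz,\qquad\textnormal{where }v(x)=\dot w(x)-\frac{w(x)}{x}.
\end{equation}
It suffices to prove the stated bounds for $(\chi_*,w_*)=(\chi(1),w(1))$.

We have $v^2=\dot w^2-(w^2/x)'$, and $w(x)^2/x\leq\int_0^x\dot w^2\to0$ as $x\to0$. Hence
\begin{equation}\label{eqn:split}
\int_0^1v^2+w(1)^2=\int_0^1\dot w^2\leq(1+\eps)^{-2}.
\end{equation}
By~\eqref{eqn:ode} and Cauchy--Schwarz, $\chi(x)\leq2+(\int_0^xv^2)^{1/2}$, so $\Lambda(\chi(x))\to0$ as $x\to0$.
The function $\chi$ is locally absolutely continuous on $(0,1]$. For almost every $x$, \eqref{eqn:ode} and~\eqref{eqn:hj} give
\[\frac{d}{dx}\Lambda(\chi)=\Lambda'(\chi)\left(\frac{v}{\sqrt x}-\frac{\chi/2-m(\chi)}{x}\right)=\frac{\Lambda'(\chi)\,v}{\sqrt x}-\frac{\Lambda'(\chi)^2}{4x}\leq v^2.\]
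Integrating and using~\eqref{eqn:split}, we get $\Lambda(\chi_*)+w_*^2\leq(1+\eps)^{-2}$.
Since $\Lambda>1$ on $(e,\infty)$, this forces $\chi_*\leq e$. Then $\Lambda(\chi_*)=1-m(\chi_*)^2$, which gives the bound on $m(\chi_*)^2$.

It remains to show that $\chi_*\geq1$. Suppose that $\chi_*<2$, and let $x_0$ be the largest $x\in[0,1]$ with $y(x)\geq2\sqrt x$.
Then $y(x_0)=2\sqrt{x_0}$, and $m(\chi)=1$ on $(x_0,1]$. By~\eqref{eqn:ode} and~\eqref{eqn:split}, $\chi_*=y(1)=2+\int_{x_0}^1v\geq1$.
\end{proof}

We can now prove Theorem~\ref{thm:upper}. By Lemma~\ref{lem:order},
\begin{equation}\label{eqn:inst}
\frac{\Cov(\tilde q_t)-p}{r_t}=-\kappa+(1+\eps)\left(m(\chi_t)-\frac{W_{t-1}}{\psi_t}\right)+o(1).
\end{equation}
Take $\eps=0$ in Lemma~\ref{lem:potential}. The bound $m(\chi_*)\geq|w_*|$ gives $\Under\leq\kappa$, and the bound $\chi_*\leq e$ gives $\Over\leq e-2\kappa$.

For the upper bound in Theorem~\ref{thm:sym}, apply Lemma~\ref{lem:order} with $k_t=\lceil pt+(1-\kappa)\phi_t\rceil$.
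The LIL gives $\Under=\kappa$, and we have $D_T=Z_T+(2-2\kappa+o(1))\phi_T$.
As in~\eqref{eqn:ode} and~\eqref{eqn:split}, every limit point of $Z_T/\phi_T$ has the form $\int_0^1v$ with $\int_0^1v^2\leq1$. Hence $\Over\leq3-2\kappa$.

\subsection{Proof of Theorem~\ref{thm:both}}

\paragraph{Adversarial setting.}
For any $n_0\geq1$, we show by induction that $0\leq D_t\leq e\psi_t+n_0+1$, which is~\eqref{eqn:worst}.
If $D_{t-1}<p$, then $Y_t$ is covered and $D_t>D_{t-1}\geq0$. Otherwise $D_t\geq D_{t-1}-p\geq0$.
If $D_{t-1}>e\psi_t+n_0$, then $Y_t$ is not covered and $D_t<D_{t-1}\leq e\psi_{t-1}+n_0+1\leq e\psi_t+n_0+1$. Otherwise $D_t\leq D_{t-1}+1\leq e\psi_t+n_0+1$.

\paragraph{I.I.D.\ setting.}
Since $\eps>0$, every limit point in Lemma~\ref{lem:potential} has $|w_*|<m(\chi_*)\leq1$, and hence $1\leq\chi_*<e$.
The set of limit points is compact. So, almost surely,
\begin{equation}\label{eqn:room}
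\tilde D_{t-1}\to\infty,\qquad e\psi_t-\tilde D_{t-1}\to\infty,
\end{equation}
and, using also~\eqref{eqn:inst}, all sufficiently large $t$ satisfy
\begin{equation}\label{eqn:good}
p\leq\Cov(\tilde q_t)\leq p+2(1+\eps)r_t\quad\textnormal{and}\quad p\leq\tilde D_{t-1}\leq e\psi_t.
\end{equation}
Almost surely, the $U_t$ are distinct and are ordered in the same way as the $S_t$. Both $\Cov(\tilde q_t)$ and $\tilde D_t$ are therefore functions of the $U_t$ that do not depend on $P$.
Thus we can choose $n_0$, depending only on $\alpha,\eps,\delta$, such that with probability at least $1-\delta$, \eqref{eqn:good} holds for all $t>n_0$.

The integer $O_t=D_t-\tilde D_t$ changes only at overrides, and $O_{n_0}\in[0,n_0]$.
Consider a time $t>n_0$ at which~\eqref{eqn:good} holds.
An override to $+\infty$ requires $O_{t-1}<0$, and then $O_t-O_{t-1}\in\{0,1\}$.
An override to $-\infty$ requires $O_{t-1}>n_0$, and then $O_t-O_{t-1}\in\{-1,0\}$.
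If~\eqref{eqn:good} holds for all $t>n_0$, there are consequently no overrides after time $n_0$, and $\Cov(q_t)\geq p$ for every $t\geq1$.

In general, the distance from $O_t$ to $[0,n_0]$ is eventually nonincreasing, so $O_t$ is bounded.
By~\eqref{eqn:room}, only finitely many overrides occur. The almost sure claim now follows from~\eqref{eqn:good}.

\section{Discussion}

The two guarantees of \citet{abb} can both be made one-sided, with a smaller long-run error, and the best long-run error compatible with this is $e\,r_T$ to first order.
The rank used by the feedback rule with $\kappa=0$ never exceeds the rank $\lceil pt+\psi_t\rceil$ of the corresponding deterministic margin.
The saving arises during rare stretches of unusually high coverage, which are the stretches that a worst-case bound must accommodate.

The scope of the results is limited in three ways.
The constants are asymptotic, and the proof gives no explicit value of $n_0$.
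The I.I.D.\ guarantees require a pretrained score with a continuous distribution.
The feedback rule also stores all past scores, whereas~\eqref{eqn:tracker} stores one number.
We leave open (1) whether $2\sqrt2$ is optimal over all deterministic step size sequences, rather than only over those of the form $c/t$; (2) whether $e$ can be reached, for smooth distributions, by a method that sees only the coverage indicators; and (3) the best dependence on $\delta$ at a finite horizon.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:order}}

Let $V_t=\Cov(q_t)$. Almost surely, $\one{S_t\leq q_t}=\one{U_t\leq V_t}$, and for large $t$ the value $V_t$ is the $k_t$-th smallest of $U_1,\dots,U_{t-1}$.
Write $\hat F_n$ for the empirical distribution function of $U_1,\dots,U_n$.
By \citet[Lemma 1]{bahadur}, almost surely,
\[\sup_{|x-p|\leq n^{-1/2}\log n}\left|\hat F_n(x)-\hat F_n(p)-(x-p)\right|=\mathcal{O}(n^{-3/4}\log n).\]
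Take $n=t-1$. By the LIL,
\[\hat F_n(V_t)-\hat F_n(p)=\frac{k_t-pn-W_n}{n}=\mathcal{O}(r_t)=o(n^{-1/2}\log n).\]
Applying Bahadur's bound at the two endpoints of its range, and using the monotonicity of $\hat F_n$, we see that $V_t$ eventually lies in that range.
Applying the bound at $x=V_t$ gives the first claim.

For the second claim, the variables $\one{U_t\leq V_t}-\one{U_t\leq p}-(V_t-p)$ are bounded martingale differences with conditional variance at most $|V_t-p|\to0$.
By~\eqref{eqn:mlil},
\begin{equation}\label{eqn:compensate}
D_T=W_T+\sum_{t\leq T}\big(\Cov(q_t)-p\big)+o(\phi_T).
\end{equation}
Substituting the first claim completes the proof.

\subsection{Proof of Proposition~\ref{prop:step}}

Theorem 3 of \citet{abb} states that $q_t\to q^*$ almost surely when the scores are bounded and I.I.D., the quantile $q^*$ is unique, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.
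These conditions hold here.
Put $y_t=f\cdot(q_t-q^*)$ and $c_t=\Cov(q_t)-p$, so that $c_t=(1+o(1))y_t\to0$.
The argument for~\eqref{eqn:compensate} applies, and shows that $\tilde W_T:=D_T-\sum_{t\leq T}c_t=W_T+o(\phi_T)$.

The update~\eqref{eqn:tracker} reads $y_{t+1}=y_t-(\beta/t)(c_t+\tilde W_t-\tilde W_{t-1})$. Setting $\Xi_t=ty_{t+1}+\beta\tilde W_t$, we obtain, for large $t$,
\[\Xi_t-\Xi_{t-1}=y_t-\beta c_t=\frac{\gamma_t}{t}\big(\Xi_{t-1}-\beta\tilde W_{t-1}\big),\qquad\textnormal{where }\gamma_t\to1-\beta<\frac12.\]
Let $\Pi_{t,T}=\prod_{j=t+1}^T(1+\gamma_j/j)$. There are $\gamma\in(0,1/2)$ and a finite $t_0$ such that $0\leq\Pi_{t,T}\leq(T/t)^\gamma$ for $T\geq t\geq t_0$, and
\[\Xi_T=\Pi_{t_0,T}\,\Xi_{t_0}-\beta\sum_{t=t_0+1}^T\Pi_{t,T}\,\frac{\gamma_t\tilde W_{t-1}}{t}.\]
Since $\tilde W_t=\mathcal{O}(\phi_t)$, it follows that $\Xi_T=\mathcal{O}(\phi_T)$ and $y_t=\mathcal{O}(r_t)$.

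Now take any subsequence along which $W_{\lfloor Tx\rfloor}/\phi_T\to w(x)$ uniformly.
We have $\Pi_{\lfloor Tz\rfloor,\lfloor Tx\rfloor}\to(z/x)^{\beta-1}$ for $0<z\leq x\leq1$. Dominated convergence and integration by parts give
\[\frac{c_{\lfloor Tx\rfloor}}{r_T}\to\frac{\beta}{x}\left((\beta-1)\int_0^x\Big(\frac zx\Big)^{\beta-1}\frac{w(z)}{z}\,dz-w(x)\right)=-\beta x^{-\beta}\int_0^xz^{\beta-1}\dot w(z)\,dz.\]
By~\eqref{eqn:compensate}, dominated convergence, and Fubini's theorem,
\[\frac{D_T}{\phi_T}\to\int_0^1K(z)\dot w(z)\,dz,\qquad K(z)=1-\beta z^{\beta-1}\int_z^1x^{-\beta}\,dx=\frac{1-\beta z^{\beta-1}}{1-\beta},\]
where the last expression is replaced by $1+\log z$ when $\beta=1$.
By Strassen's theorem, $\dot w$ ranges over the whole unit ball of $L^2[0,1]$. Therefore
\[\Under=\left(\int_0^1\beta^2z^{2\beta-2}\,dz\right)^{1/2}=\frac{\beta}{\sqrt{2\beta-1}},\qquad\Over=\left(\int_0^1K(z)^2\,dz\right)^{1/2}=\frac1{\sqrt{2\beta-1}}.\]

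\end{document}
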